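\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\tss}{\tau_{SS}^{(d)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Time Versus Amplitude in the Control of\\ Large Generic Quantum Systems:\\ A Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of the control time of large single-input bilinear Schr\"odinger systems usually allow arbitrarily strong fields. We ask how the state-to-state control time depends on a bound $U$ on the field, measured in units of the standard deviation $\sqrt{v_d}$ of the drift spectrum. We assume that the $d$ drift eigenvalues lie within $O(\sqrt{v_d})$ of their mean. The control Hamiltonian has norm at most one, a Haar-distributed eigenbasis and a Diophantine spectrum, as a normalised GUE matrix does with high probability. We prove that, with probability tending to one and for all $U$ above a fixed power of $d$, the control time is of order $\sqrt{d/(v_d\min(d,\ln U))}$. The lower bound holds for every control Hamiltonian of norm at most one. The order $v_d^{-1/2}$ of the quantum speed limit is thus attainable, but only with exponentially large fields. For drift eigenvalues $k^a$, $a>0$, and polynomial amplitudes of large enough degree, the control time is of order $d^{1/2-a}(\ln d)^{-1/2}$. This is smaller than the minimum-spanning-tree bound by a factor of order $d$, and the critical exponent is $a=1/2$.
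\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hat} is gained by driving a quantum system harder? With a single control Hamiltonian, even an infinitely strong field cannot change the populations of its eigenstates. These move only under the drift, which therefore imposes a speed limit \cite{Deffner}. The field does select the relative phases under which the drift acts, and a stronger field gives access to more of them. We determine how much time this saves in a generic system of large dimension $d$.

Upper bounds on the control time are mostly proved for unbounded controls. The group generated by the control is then available at no cost, and the drift can be averaged over it \cite{KBG,AC,LABR}. In this way, Chambrion \cite{Flux} bounded the state-to-state time by $\frac\pi2M_d$, where $M_d$ is the weight of a minimum spanning tree (MST) of the interaction graph. For a Haar-random control eigenbasis and a drift spectrum of variance $v_d$, Chambrion and Mendico \cite{Random} placed this time between the orders $v_d^{-1/2}$ and $d^{3/2}v_d^{-1/2}$. For the spectrum $k^{3/2}$ they conjectured that $M_d$ decays like $(\ln d)^{-1/2}$ \cite{Critical}. Vecer \cite{Vecer} proved this, with the general equivalent $M_d\sim d^{3/2}(v_d\ln d)^{-1/2}$. These are the best bounds we know of for this model.

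As observed in \cite{Critical}, the MST bound uses nothing about the eigenvalues of the control Hamiltonian except their rational independence. The reason is that a line is then dense in a torus of dimension $d$. The length of the line, which the field has to supply, is not accounted for. Known lower bounds say little about this cost. The amplitude-dependent term of \cite{ARBR} is inversely proportional to the amplitude. The information-theoretic bound of \cite{LM} is expressed through the bandwidth and precision of the pulse, which are unrestricted here. Closest in method is \cite{Poulin}, where random sampling of times and a counting argument show that most many-body states cannot be reached in polynomial time.

\emph{Contributions.} (i) We formulate the problem with a relative amplitude bound $U$. For drift spectra of width $O(\sqrt{v_d})$, generic control Hamiltonians and $U$ above a fixed power of $d$, we determine the control time up to constant factors (Section~\ref{SEC_problem}). This includes $U=\infty$, where it closes the gap above for such spectra. (ii) We prove the lower bound without any genericity, and show that it persists for approximate transfer to typical targets (Section~\ref{SEC_lower}). (iii) We prove the matching upper bound, with exact transfer and three-valued controls (Sections~\ref{SEC_mixing}--\ref{SEC_steering}).

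\section{Problem Formulation}\label{SEC_problem}

Let $\lambda_1,\dots,\lambda_d$ be real numbers with mean $\bar\lambda$ and variance $v_d=\frac1d\sum_k(\lambda_k-\bar\lambda)^2>0$. Let $A=\iu\diag(\lambda_1,\dots,\lambda_d)$ and $B=\iu PDP^\dagger$, where $P\in\mathrm U(d)$ and $D=\diag(b_1,\dots,b_d)$ with $b_j\in[-1,1]$. We study
\begin{equation}\label{EQ_system}
\dot\psi(t)=(A+u(t)B)\psi(t),\qquad |u(t)|\le U\sqrt{v_d},
\end{equation}
on the unit sphere of $\C^d$, with $u$ real and piecewise continuous. For $U\in(0,\infty]$, let $\tss(U)$ be the infimal time of exact transfer from $\psi_0$ to $\psi_1$, maximised over all pairs $(\psi_0,\psi_1)$. Throughout, $K\ge3$ is a constant independent of $d$.

\begin{assumption}[Spectral width]\label{ASS_width}
$\max_k|\lambda_k-\bar\lambda|\le K\sqrt{v_d}$.
\end{assumption}

This holds for $\lambda_k=k^a$ with any fixed $a>0$, for which $v_d\asymp d^{2a}$. Let $M_d$ be the MST weight of the complete graph with edge weights $|(P^\dagger AP)_{jk}|^{-1}$. The following known result is used only for comparison.

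\begin{proposition}[\cite{Flux,Vecer}]\label{PRO_known}
If the $b_j$ are rationally independent, then $\tss(\infty)\le\frac\pi2M_d$. Under Assumption~\ref{ASS_width}, for Haar-distributed $P$, $M_d\sqrt{v_d\ln d}/d^{3/2}\to1$ in probability.
\end{proposition}

\emph{Generic control Hamiltonians.} With bounded controls, rational independence must be made quantitative.

\begin{assumption}[Diophantine condition]\label{ASS_dioph}
For every integer $1\le p\le d/K$ and all index lists $(j_1,\dots,j_p)$ and $(l_1,\dots,l_p)$ that are not permutations of each other,
\[
|b_{j_1}+\dots+b_{j_p}-b_{l_1}-\dots-b_{l_p}|\ge(p/d)^{Kp}.
\]
\end{assumption}

If $B$ has a unitarily invariant law, we list its eigenvalues in uniformly random order and take $P$ Haar-distributed and independent of them.

\begin{proposition}\label{PRO_generic}
Suppose that, for some $K_0\ge1$ and every $k$, any $k$ of the $b_j$ have a joint density bounded by $K_0^k$. If $K\ge32e^2K_0^2$, the probability that $\max_j|b_j|\le1$ and Assumption~\ref{ASS_dioph} fails is at most $2K/d$.
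\end{proposition}

\begin{IEEEproof}
For given $p$, there are at most $\binom{d+p-1}{p}^2\le(2ed/p)^{2p}$ linear forms to consider. Each is a nonzero integer form in at most $2p$ variables. The event that these lie in $[-1,1]$ and the form has modulus below $\gamma$ has probability at most $(2K_0)^{2p}\gamma$. Take $\gamma=(p/d)^{Kp}\le(p/d)^{3p}$. The total is at most
\[
\sum_{1\le p\le d/K}\Big(\frac{Kp}{2d}\Big)^p\le\frac{K}{2d}\sum_{p\ge1}p\,2^{1-p}=\frac{2K}d .
\]
\end{IEEEproof}

This covers independent eigenvalues with a bounded density on $[-1,1]$. It also covers the Gaussian unitary ensemble (GUE): $B=\iu X/(2\sqrt d)$, where $X$ has density proportional to $e^{-\tr X^2}$. Indeed, $\|B\|\to1/\sqrt2$ in probability, and the eigenvalues of $X$ are determinantal with kernel $\sum_{k<d}h_k(x)h_k(y)$, where $h_k$ are the Hermite functions \cite{AGZ}. Mehler's formula gives $\sum_kr^kh_k(x)^2\le(\pi(1-r^2))^{-1/2}$. Taking $r=1-1/d$ bounds the diagonal of the kernel by $e\sqrt{d/\pi}$. Hadamard's inequality and $d!/(d-k)!\ge(d/e)^k$ then give $K_0=2e^2/\sqrt\pi$.

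\begin{theorem}[Time--amplitude law]\label{THE_main}
There are $c,C,q,d_0>0$, depending only on $K$, with the following property. Let $d\ge d_0$, let Assumptions~\ref{ASS_width} and~\ref{ASS_dioph} hold, and let $P$ be Haar-distributed. With probability at least $1-1/d$, for all $U\in[d^q,\infty]$,
\begin{equation}\label{EQ_main}
c\le\tss(U)\,\sqrt{\frac{v_d\min(d,\ln U)}{d}}\le C .
\end{equation}
For finite $U$, the upper bound is achieved by piecewise constant controls with values in $\{0,\pm U\sqrt{v_d}\}$. The lower bound holds for every $P$ and every $U\ge d$, without Assumption~\ref{ASS_dioph}.
\end{theorem}

In particular, a control time $O(v_d^{-1/2})$ requires $\ln U$ to be at least proportional to $d$. Moreover, for $U\ge d^q$, no control Hamiltonian of norm at most one beats a random one by more than a constant factor. Combining the theorem with Propositions~\ref{PRO_known} and~\ref{PRO_generic} gives the following.

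\begin{corollary}[Critical exponents]\label{COR_poly}
Let $\lambda_k=k^a$ with $a>0$, and let $B$ be the normalised GUE matrix above. Fix $q'$ large enough, depending on $a$, and fix $0<\gamma\le1$. With probability tending to one,
\begin{align*}
\tss(d^{q'})&\asymp d^{1/2-a}(\ln d)^{-1/2}\asymp M_d/d,\\
\tss(e^{d^\gamma})&\asymp d^{(1-\gamma)/2-a},\qquad \tss(\infty)\asymp d^{-a}.
\end{align*}
\end{corollary}

\emph{Normalisation.} Put $\ell_k=(\lambda_k-\bar\lambda)/\sqrt{v_d}$ and $H=P^\dagger\diag(\ell)P$. Then $\tr H=0$, $\|H\|\le K$ and $\|H\|_F^2=d$, in the operator and Frobenius norms. We pass to the eigenbasis of $B$, remove the phase $e^{\iu\bar\lambda t}$ and measure time in units of $v_d^{-1/2}$. The system becomes $\dot\psi=\iu(H+uD)\psi$ with $|u|\le U$, and all proofs use these units. The pulse area $s(t)=\int_0^tu$ is unchanged by the rescaling. With $Z_s=e^{\iu sD}$, the vector $\phi=Z_{s}^\dagger\psi$ satisfies
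\begin{equation}\label{EQ_inter}
\dot\phi=\iu H_{s(t)}\phi,\qquad H_s=Z_s^\dagger HZ_s .
\end{equation}

We write $x\cdot y=\mathrm{Re}\langle x,y\rangle$. The constants $c,C$, and the meaning of ``large $d$'', depend only on $K$. Two standard facts are used repeatedly. First, if $\Omega$ is the propagator over an interval of length $\delta$ of a Hermitian $\mathcal H(t)$ of norm at most $K$, Duhamel's formula gives
\begin{equation}\label{EQ_duhamel}
\Big\|\Omega-I-\iu\int\mathcal H(t)\,dt\Big\|\le\tfrac12K^2\delta^2 .
\end{equation}
Second, if $F:\mathrm U(d)\to\R$ is $L$-Lipschitz for $\|\cdot\|_F$ and $P$ is Haar-distributed, then \cite[Th.~5.17]{Meckes}
\begin{equation}\label{EQ_conc}
\Prob\big(|F(P)-\E F(P)|\ge t\big)\le2e^{-(d-2)t^2/(24L^2)} .
\end{equation}
The map $P\mapsto P^\dagger MP$ is $2\|M\|$-Lipschitz for $\|\cdot\|_F$.

\section{The Counting Bound}\label{SEC_lower}

A trajectory of duration $T$ can be described, to fixed accuracy, by about $K^2T^2$ samples of its pulse area, however fast the control oscillates. This is Maurey's empirical method \cite{Pisier}, in the form of a randomised product formula \cite{Poulin,Campbell,CHKT}.

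\begin{theorem}\label{THE_lower}
Let Assumption~\ref{ASS_width} hold, let $B\in\mathfrak u(d)$ be arbitrary with $\|B\|\le1$, and let $d\le R\le e^{d/200}$. Fix $\psi_0$. Outside a set of targets $\psi_1$ of uniform measure at most $e^{-d/32}$, one has $|\langle\psi_1,\psi(t)\rangle|\le1/2$ for all
\[
t\le\frac1{240K}\sqrt{\frac{d}{v_d\ln R}}
\]
and all controls, of any amplitude, with $|s|\le R$ on $[0,t]$.
\end{theorem}

\begin{IEEEproof}
Let $n=\lfloor d/(200\ln R)\rfloor\ge1$ and $T=\sqrt n/(12K)$. Then $T\ge\sqrt{d/\ln R}/(240K)$, and the hypotheses force $d>100$.

\emph{Sampling.} Fix a control and a normalised time $t\le T$. Let $\mathcal H=H_{s(\cdot)}$ on $[0,t]$ and $\mathcal H=0$ on $(t,T]$. Split $[0,T]$ into $n$ intervals of length $\delta=T/n$, draw $t_j$ independently and uniformly in the $j$th interval, and set
\[
\hat\phi=e^{\iu\delta\mathcal H(t_n)}\cdots e^{\iu\delta\mathcal H(t_1)}\psi_0 .
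\]
By \eqref{EQ_duhamel}, the mean of each factor is within $K^2\delta^2$ of the true propagator over its interval. Independence and telescoping give $\|\E\hat\phi-\phi(t)\|\le nK^2\delta^2=1/144$. Since $\hat\phi$ and $\phi(t)$ are unit vectors,
\[
\E\|\hat\phi-\phi(t)\|^2=2\,\phi(t)\cdot\big(\phi(t)-\E\hat\phi\big)\le1/72 .
\]
Hence some realisation of $Z_{s(t)}\hat\phi$ is within $1/8$ of $\psi(t)$.

\emph{Counting.} Round $s(t)$ and the sampled areas towards zero, to multiples of $1/d$. Since $\|Z_s-Z_{s'}\|\le|s-s'|$, this moves $Z_{s(t)}\hat\phi$ by at most $(2KT+1)/d\le1/8$. The rounded unit vector belongs to a set that depends neither on $u$ nor on $t$, of cardinality at most
\[
(2Rd+2)^{n+1}\le R^{6n}\le e^{0.03d}.
\]
For a unit vector $y$, the set $\{\psi_1:|\langle\psi_1,y\rangle|>1/4\}$ has measure $(15/16)^{d-1}$. The union of these sets over the rounded vectors has measure at most $e^{0.03d-(d-1)/16}\le e^{-d/32}$. Outside it, $|\langle\psi_1,\psi(t)\rangle|\le1/4+1/4$.
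\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{THE_main}]
Let $U\ge d$. Up to the normalised time $\sqrt d$, the area is at most $U^2$. If $\ln U\le d/400$, apply Theorem~\ref{THE_lower} with $R=U^2$. Otherwise it suffices to bound the normalised time below by a constant. By \eqref{EQ_inter}, $\|\dot\phi\|\le K$, so passing between two coordinate axes takes time at least $\sqrt2/K$.
\end{IEEEproof}

\section{Delocalisation by the Drift}\label{SEC_mixing}

From now on the hypotheses of Theorem~\ref{THE_main} hold. We will be able to move a state $\phi$ quickly in a direction $\xi$ when no combination of the two is concentrated on few eigenvectors of $B$.

Call a pair $(\phi,\xi)$ of unit vectors \emph{$\alpha$-spread} if every vector $\phi\cos x+\xi\sin x$, $x\in\R$, is at distance at least $\alpha$ from all vectors with at most $\alpha d$ nonzero coordinates. This is a version for planes of the incompressibility of \cite{RV}. The property is stable: if $(\phi,\xi)$ is $\alpha$-spread and the unit vectors $\phi',\xi'$ satisfy $\|\phi-\phi'\|+\|\xi-\xi'\|\le\eta<\alpha$, then $(\phi',\xi')$ is $(\alpha-\eta)$-spread.

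The next statement is an uncertainty principle of the type behind Kashin's representations \cite{LV}.

\begin{proposition}\label{PRO_mixing}
There is $\alpha\in(0,1/(32K)]$, depending only on $K$, such that the following holds for large $d$. Let $Z$ be a deterministic unitary matrix with $|\tr Z|^2\le2d$, and put
\[
W=e^{\iu H/K},\quad V_0=I,\quad V_1=W,\quad V_2=Z^\dagger WZW .
\]
With probability at least $1-e^{-cd}$, for all unit $\psi,\xi$ with $\psi\cdot\xi=0$, one of the three pairs $(V_j\psi,V_j\xi)$ is $4\alpha$-spread.
\end{proposition}

\begin{IEEEproof}
\emph{Means.} Let $w=\tr(W)/d$, which is deterministic. Since $1-\cos x\ge x^2/3$ on $[-2,2]$,
\[
1-|w|^2=\frac1{d^2}\sum_{j,k}\Big(1-\cos\frac{\ell_j-\ell_k}K\Big)\ge\frac2{3K^2}.
\]
By invariance, $\E W=wI$. The linear map $M\mapsto\E[WMW]$ commutes with unitary conjugations. By Schur's lemma it has the form $M\mapsto\gamma_1M+\gamma_2\tr(M)I/d$. Evaluating it at $I$ and computing its trace give
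\[
\gamma_1+\gamma_2=\tr(W^2)/d,\qquad d^2\gamma_1+\gamma_2=d^2w^2 .
\]
Thus $\gamma_1=w^2+O(d^{-2})$ and $\gamma_2=O(1)$. It follows that $\|\E[V_jV_k^\dagger]-w^{j-k}I\|=O(d^{-1/2})$ for $0\le k<j\le2$.

\emph{Sparse vectors.} Call a vector sparse if it has at most $4\alpha d$ nonzero coordinates. We claim that, with probability at least $1-e^{-cd}$, for all sparse $x,y$ and all $k<j$,
\begin{equation}\label{EQ_sparse}
\big|\langle x,(V_jV_k^\dagger-w^{j-k}I)y\rangle\big|\le\frac{\|x\|\,\|y\|}{24K^2}.
\end{equation}
For fixed unit $x,y$, the inner product is a $4$-Lipschitz function of $P$. By \eqref{EQ_conc}, its modulus exceeds $1/(48K^2)$ with probability at most $e^{-c'd}$, where $c'$ does not depend on $\alpha$. Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\lfloor4\alpha d\rfloor$. This can be done with at most $(81e/(4\alpha))^{4\alpha d}$ points in total, which is below $e^{c'd/4}$ for small $\alpha$. A union bound covers all pairs of net points. Passing from the nets to the spheres loses a factor of at most $2$, which proves \eqref{EQ_sparse}.

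The Hermitian Toeplitz matrix with entries $w^{j-k}$ for $j\ge k$ has symbol $(1-|w|^2)/|1-we^{\iu x}|^2$. Its eigenvalues are therefore at least $1/(6K^2)$. Expanding the square and using \eqref{EQ_sparse}, we get, for all sparse $y_0,y_1,y_2$,
\begin{equation}\label{EQ_indep}
\Big\|\sum_jV_j^\dagger y_j\Big\|^2\ge\frac1{12K^2}\sum_j\|y_j\|^2 .
\end{equation}

\emph{Three vectors in a plane.} Suppose that none of the three pairs is $4\alpha$-spread. There are then unit vectors $x_j$ in the real span of $\psi,\xi$, and sparse $y_j$, with $\|V_jx_j-y_j\|<4\alpha$. Choose reals $t_j$ with $\sum t_j^2=1$ and $\sum t_jx_j=0$. Applying \eqref{EQ_indep} to the vectors $t_jy_j$ gives $3(4\alpha)^2\ge(1-4\alpha)^2/(12K^2)$. This is false for $\alpha\le1/(32K)$.
\end{IEEEproof}

We fix this $\alpha$ and set $\varepsilon=\alpha^2/36$.

\section{The Attainable Velocities}\label{SEC_speed}

Let $p_0\ge8$ be an even constant, chosen below. Call an even integer $p\in[p_0,\alpha^8d]$ \emph{admissible}, and attach to it
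\begin{equation}\label{EQ_param}
m=\frac p4\ln\frac dp,\quad R=e^{4(K+1)m},\quad \nu=\frac{\alpha^4}{216K}\sqrt{\frac md}.
\end{equation}
On this range $m$ increases with $p$, and $\ln(d/p)\le\sqrt{d/p}$. Hence, for large $d$,
\begin{equation}\label{EQ_range}
\ln d\le\frac{p_0}8\ln d\le m\le\frac{\alpha^4d}4,\qquad \alpha^{-2p}\le e^m .
\end{equation}

Let $\mu$ be the uniform probability on the grid $\Sigma=\{k/d:0\le k<\lceil dR\rceil\}\subset[0,R]$. Consider two index lists of the same length, at most $p$, that are not permutations of each other. Let $\omega$ be the difference of the corresponding sums of eigenvalues $b_j$. After padding both lists with a common index, Assumption~\ref{ASS_dioph} gives $e^{-4Km}\le|\omega|\le2p\le d$. Summing a geometric series,
\begin{equation}\label{EQ_fourier}
\Big|\int e^{\iu s\omega}d\mu(s)\Big|\le\frac1{dR\,|\sin(\omega/2d)|}\le\pi e^{-4m}.
\end{equation}

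For a probability vector $\theta$ on $\Sigma$, write $H_\theta=\sum_s\theta_sH_s$. Fast switching will produce the velocities $\iu H_\theta\phi$. They form a polytope $\mathcal V(\phi)$ with support function
\[
h(\phi,\xi)=\max_{s\in\Sigma}\ \xi\cdot\iu H_s\phi .
\]
If the vertices were independent random unit vectors, one would expect an inradius of order $\sqrt{m/d}$ \cite{LPRT}. Here they all come from a single matrix, and the estimate must be uniform in $\phi$. We combine a second-moment computation with concentration for a function of small gradient, an idea from high-temperature spin glasses \cite[Ch.~2]{Talagrand}. The computation is done for a Gaussian matrix and transferred to $H$ by majorisation, in the spirit of \cite{ASY}.

\begin{proposition}\label{PRO_speed}
For a suitable $p_0=p_0(K)$ and large $d$, with probability at least $1-1/(2d)$, every admissible $p$ satisfies
\begin{enumerate}
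\item[(a)] $\|H_\mu\|\le\varepsilon\nu$;
\item[(b)] $h(\phi,\xi)\ge\nu$ for every $\alpha$-spread pair $(\phi,\xi)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\emph{The diagonal.} Each $H_{jj}$ is centred. By \eqref{EQ_conc}, $\max_j|H_{jj}|\le C\sqrt{\ln d/d}$ with probability at least $1-1/(4d)$. By \eqref{EQ_range}, we can fix $p_0$ so that, on this event,
\begin{equation}\label{EQ_diag}
\max_j|H_{jj}|\le\varepsilon\nu/2
\end{equation}
for all admissible $p$. By \eqref{EQ_fourier}, the off-diagonal part of $H_\mu$ has Frobenius norm at most $\pi e^{-4m}\sqrt d\le\varepsilon\nu/2$. This proves (a).

\emph{A truncated support function.} Fix $p$ and a deterministic $\alpha$-spread pair. Let $X$ be the off-diagonal part of the Hermitian matrix $\frac\iu2(\phi\xi^\dagger-\xi\phi^\dagger)$, and put $X_s=Z_sXZ_s^\dagger$. Then $\|X\|_F\le1$ and
\begin{equation}\label{EQ_trace}
\big|\xi\cdot\iu H_s\phi-\tr(HX_s)\big|\le\max_j|H_{jj}| .
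\end{equation}
The set $S=\{j:|\phi_j|^2+|\xi_j|^2\le2/(\alpha d)\}$ omits at most $\alpha d$ indices. Let $X'$ equal $X$ on $S\times S$ and zero elsewhere, and put $X_s'=Z_sX'Z_s^\dagger$. By Cauchy--Schwarz, $|X'_{jl}|\le1/(\alpha d)$.

Since the pair is $\alpha$-spread, both eigenvalues of the real Gram matrix of the restrictions $\phi_S,\xi_S$ are at least $\alpha^2$. Therefore
\begin{align*}
\tfrac12\|\phi_S\xi_S^\dagger-\xi_S\phi_S^\dagger\|_F^2
&=\|\phi_S\|^2\|\xi_S\|^2-\mathrm{Re}\big(\langle\xi_S,\phi_S\rangle^2\big)\\
&\ge\|\phi_S\|^2\|\xi_S\|^2-(\xi_S\cdot\phi_S)^2\ge\alpha^4 .
\end{align*}
After removing the diagonal, we obtain, for large $d$,
\[
\kappa:=\|X'\|_F^2\ge\frac{\alpha^4}2-\frac1{\alpha^2d}\ge\frac{\alpha^4}4 .
\]

Put $L=3\sqrt m/(\alpha d)$. Let $\mathcal Y$ be the set of matrices of Frobenius norm at most $L$ in the convex hull of $\{0\}\cup\{X_s:s\in\Sigma\}$. For Hermitian $M$, define
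\[
f(M)=\max_{Y\in\mathcal Y}\tr(MY).
\]
This function is nonnegative, convex, positively homogeneous and $L$-Lipschitz. If $f(H)>0$, then $\max_s\tr(HX_s)\ge f(H)$.

\emph{The Gaussian surrogate.} Let $G$ be a standard Gaussian vector in the space of traceless Hermitian matrices, with inner product $\tr(MN)$. Define
\[
e(s)=\exp\big(\sqrt m\,\tr(GX'_s)-m\kappa/2\big),
\]
\[
Q=\int e(s)\,d\mu(s),\qquad Y=\int e(s)X_s\,d\mu(s).
\]
Gaussian integration by parts gives $\E\tr(GY)=\sqrt m\,\kappa$. Let $s,s'$ be independent with law $\mu$, and put
\[
\rho=\tr(X_sX_{s'})=\sum_{j\ne l}|X_{jl}|^2e^{\iu(s-s')(b_j-b_l)}\in[-1,1].
\]
Define $\rho'\in[-1,1]$ in the same way from $X'$. Integrating over $G$ gives
\begin{equation}\label{EQ_replica}
\E Q^2=\E\,e^{m\rho'},\qquad\E\|Y\|_F^2=\E\big[\rho\,e^{m\rho'}\big].
\end{equation}

With $\beta=1/(\alpha^2d)$, we claim that
\begin{align}
\E[(\rho')^k]&\le k!\,\beta^k+e^{-4m}&&(0\le k\le p),\label{EQ_mom1}\\
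\E[\rho\,(\rho')^k]&\le k\,k!\,\beta^k/d+e^{-4m}&&(0\le k<p).\label{EQ_mom2}
\end{align}
Expand each product as a sum over pairs of index lists. The coefficients are nonnegative and sum to at most one. If the two lists are not permutations of each other, then by \eqref{EQ_fourier} the exponential has mean in $[0,\pi^2e^{-8m}]$. All such terms together contribute at most $e^{-4m}$.

In \eqref{EQ_mom1} there are at most $k!\,d^k$ other terms, each at most $(\alpha d)^{-2k}$. In \eqref{EQ_mom2}, fix the indices $j\ne l$ coming from $\rho$. For $(j,j_1,\dots,j_k)$ to be a permutation of $(l,l_1,\dots,l_k)$, some $j_r$ must equal $l$, some $l_{r'}$ must equal $j$, and the remaining lists must be permutations of each other. This leaves at most $k\,k!\,d^{k-1}$ terms, each at most $|X_{jl}|^2(\alpha d)^{-2k}$. Summing over $j,l$ proves the claim.

Since $p$ is even, the terms of order at least $p$ in the series of $e^{m\rho'}$ have total modulus at most $e^m(\rho')^p$. By \eqref{EQ_mom1}, \eqref{EQ_range} and $(p/d)^p=e^{-4m}$,
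\[
e^m\,\E[(\rho')^p]\le e^m(\alpha^{-2p}+1)e^{-4m}\le2e^{-2m}.
\]
As $m\beta\le1/2$ and $e^{-m}\le1/d$, \eqref{EQ_replica}--\eqref{EQ_mom2} yield
\begin{align*}
\E Q^2&\le\sum_{k\ge0}(m\beta)^k+3e^{-2m}\le3,\\
\E\|Y\|_F^2&\le\frac1d\sum_{k\ge1}k(m\beta)^k+3e^{-2m}\le\frac{4m}{\alpha^2d^2}+\frac3{d^2}\le L^2 .
\end{align*}
The matrix $Y/\max(Q,\|Y\|_F/L)$ belongs to $\mathcal Y$. By Cauchy--Schwarz,
\[
\sqrt m\,\kappa\le\E\big[f(G)\max(Q,\|Y\|_F/L)\big]\le2\big(\E f(G)^2\big)^{1/2}.
\]
The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,f(G)\le L^2$. Hence, for large $d$,
\begin{equation}\label{EQ_gauss}
\E f(G)\ge\sqrt m\,\kappa/2-L\ge\alpha^4\sqrt m/9 .
\end{equation}

\emph{Transfer to the Haar model.} Let $\sigma_k$ be the sum of the $k$ largest $\ell_j$. This sequence is concave and vanishes at $k=0$ and $k=d$. Its maximum is $\frac12\sum|\ell_j|\ge d/(2K)$. Thus $\sigma_k\ge\min(k,d-k)/(2K)$.

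Let $g\in\R^d$ have zero sum and entries of modulus at most $1/(2K)$. Its $k$ largest entries sum to at most $\min(k,d-k)/(2K)\le\sigma_k$. By the majorisation theorem of Hardy, Littlewood, P\'olya and Rado \cite{MOA}, these inequalities imply that $g$ is a convex combination of permutations of $\ell$. Convexity and Haar invariance then give $\E f(P^\dagger\diag(g)P)\le\E f(H)$.

The law of $G$ is unitarily invariant, and $\E\|G\|\le3\sqrt d$ for large $d$ \cite{AGZ}. Conditioning on the spectrum of $G$ and using homogeneity, we get $\E f(G)\le6K\sqrt d\;\E f(H)$. With \eqref{EQ_gauss}, this gives $\E f(H)\ge4\nu$.

\emph{Uniformity.} The map $P\mapsto f(H)$ is $2KL$-Lipschitz, and $\nu^2/L^2\ge cd$. By \eqref{EQ_conc},
\[
\Prob\big(f(H)<3\nu\big)\le2e^{-cd^2}.
\]
Inside the set of $\alpha$-spread pairs, choose a deterministic $(\nu/K)$-net for the distance $\|\phi-\phi'\|+\|\xi-\xi'\|$, with at most $(C/\nu)^{4d}\le e^{Cd\ln d}$ points. With probability at least $1-1/(4d)$, we have $f(H)\ge3\nu$ for all admissible $p$ and all points of the corresponding nets. By \eqref{EQ_diag} and \eqref{EQ_trace}, $h\ge2\nu$ at these points. Since $h$ is $K$-Lipschitz for this distance, (b) follows.
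\end{IEEEproof}

\section{Exact Steering}\label{SEC_steering}

We now turn these velocities into admissible controls. The feedback rule below serves only to compute an open-loop control from a known initial state.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{THE_main}]
For each admissible $p$, \eqref{EQ_fourier} gives $\int|\tr Z_s|^2d\mu\le d+\pi d^2e^{-4m}\le2d$. Choose $s_0\in\Sigma$, independently of $P$, with $|\tr Z_{s_0}|^2\le2d$. We work on the event where Proposition~\ref{PRO_speed}, and Proposition~\ref{PRO_mixing} with $Z=Z_{s_0}$, hold for all admissible $p$. Its probability is at least $1-1/d$ for large $d$.

\emph{Choice of $p$.} Put $q=(K+2)p_0$ and let $d^q\le U<\infty$. The case $U=\infty$ follows from $U=e^d$ by monotonicity. Take the largest admissible $p$ with $(4K+6)m\le\ln U$; the value $p_0$ qualifies. Replacing $p$ by $p+2$ at most doubles $m$. So either $m\ge\ln U/(8K+12)$, or $p>\alpha^8d-2$ and $m\ge p/4\ge cd$. In both cases, using $m\ge\ln d$,
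\begin{equation}\label{EQ_choice}
U\ge d^2R,\qquad m\ge c\min(d,\ln U).
\end{equation}

\emph{Cycles.} Given a probability vector $\theta$ on $\Sigma$, raise the area from $0$ to $R$ with $u=U$, pausing with $u=0$ for a time $\theta_s/d$ at each $s\in\Sigma$. Then return it to $0$ with $u=-U$. This \emph{cycle} lasts $1/d+2R/U\le2/d$, whatever $\theta$ is. Since the area returns to zero, its propagator $\Omega(\theta)$ is the same for $\psi$ and for $\phi$. It is continuous in $\theta$, and by \eqref{EQ_duhamel}, for large $d$,
\begin{equation}\label{EQ_cycle}
\Big\|\Omega(\theta)-I-\frac\iu dH_\theta\Big\|\le\frac{2K^2}{d^2}+\frac{2KR}U\le\frac{\varepsilon\nu}d .
\end{equation}

\emph{Choice of the pauses.} For a unit vector $\phi$ and $\|\xi\|\le1$, let $\Delta$ be the distance from $\nu\xi$ to $\mathcal V(\phi)$. By Proposition~\ref{PRO_speed}(a), $\Delta\le(1+\varepsilon)\nu$. If $(\phi,\xi)$ is $2\alpha$-spread, then
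\begin{equation}\label{EQ_dist}
\Delta\le(1+\varepsilon-\alpha^2/2)\,\nu .
\end{equation}
Indeed, if $\Delta>0$, convex separation gives a unit $\xi'$ with $\Delta=\nu\,\xi'\cdot\xi-h(\phi,\xi')$. If we had $\|\xi'-\xi\|\le\alpha$, the pair $(\phi,\xi')$ would be $\alpha$-spread, and Proposition~\ref{PRO_speed}(b) would give $\Delta\le0$. Hence $\xi'\cdot\xi\le1-\alpha^2/2$. Since $h(\phi,\xi')\ge-\varepsilon\nu$ by (a), \eqref{EQ_dist} follows.

Let $\theta(\phi,\xi)$ be the probability vector that minimises
\[
\|\iu H_\theta\phi-\nu\xi\|^2+\varepsilon^2\nu^2\sum_s\theta_s^2 .
\]
By strict convexity and compactness, it is unique and continuous in $(\phi,\xi)$. It satisfies $\|\iu H_\theta\phi-\nu\xi\|\le\Delta+\varepsilon\nu$. By \eqref{EQ_cycle}, the corresponding cycle sends $\phi$ to $\phi+(\nu/d)g$, where $\|g-\xi\|\le\Delta/\nu+2\varepsilon$. In particular $\|g\|\le3$. For unit $\xi$ we have $\xi\cdot g\ge1-\|g-\xi\|$, so that
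\begin{equation}\label{EQ_gain}
\xi\cdot g\ge
\begin{cases}
-3\varepsilon&\text{always},\\
\alpha^2/2-3\varepsilon&\text{if $(\phi,\xi)$ is $2\alpha$-spread}.
\end{cases}
\end{equation}

\emph{Blocks.} Let $n=\lfloor\alpha d/(9\nu)\rfloor$ and $r=n\nu/d$, so that $\alpha/10\le r\le\alpha/9$. A \emph{block} consists of three stages $j=0,1,2$, of $n$ cycles each. Between stages $0$ and $1$ we set $u=0$ for a time $1/K$, which applies $W$. Between stages $1$ and $2$ we raise the area to $s_0$, wait for a time $1/K$, and return it to zero. This applies a fixed unitary $W'$ with $\|W'-Z_{s_0}^\dagger WZ_{s_0}\|\le2KR/U\le\alpha/2$. Put
\[
\tilde V_0=I,\qquad\tilde V_1=W,\qquad\tilde V_2=W'W ,
\]
so that $\|\tilde V_j-V_j\|\le\alpha/2$. All blocks have the same duration $T_0\le C/\nu$.

Fix a unit initial state $\psi$, and a parameter $\xi$ in the closed unit ball of $\mathcal T=\{\xi:\xi\cdot\psi=0\}$. In stage $j$, run each cycle with $\theta(\phi,\tilde V_j\xi)$, where $\phi$ is the state at the start of that cycle. Follow the unit vector $y=\tilde V_j^\dagger\phi$ from cycle to cycle. It starts at $\psi$, does not change between stages, and moves by at most $3\nu/d$ per cycle. Therefore $\|y-\psi\|\le9r\le\alpha$ throughout. Its final value $y(\xi)$ is continuous in $\xi$, and the block ends at $\tilde V_2y(\xi)$.

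Suppose that $\|\xi\|=1$. By Proposition~\ref{PRO_mixing}, some pair $(V_j\psi,V_j\xi)$ is $4\alpha$-spread. At each cycle of that stage, the pair $(\tilde V_jy,\tilde V_j\xi)$ is within $2\alpha$ of it, hence $2\alpha$-spread. Summing \eqref{EQ_gain} over the three stages gives
\begin{equation}\label{EQ_outward}
\xi\cdot y(\xi)\ge r\Big(\frac{\alpha^2}2-9\varepsilon\Big)\ge\varrho:=\frac{\alpha^3}{40}.
\end{equation}

\emph{Exactness.} We use the following form of Brouwer's theorem: a continuous vector field $\Phi$ on a closed Euclidean unit ball, with $\xi\cdot\Phi(\xi)\ge0$ on the boundary, has a zero. Let $\Pi$ be the real orthogonal projection onto $\mathcal T$. By \eqref{EQ_outward}, the theorem applies to $\Phi(\xi)=\Pi y(\xi)-z$ for every $z\in\mathcal T$ with $\|z\|\le\varrho$. All $y(\xi)$ lie in the open hemisphere centred at $\psi$, on which $\Pi$ is injective. Hence the $y(\xi)$ cover the geodesic ball of radius $\varrho$ about $\psi$.

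From any state $\psi$, one block thus reaches every point within geodesic distance $\varrho$ of $\tilde V_2\psi$. The isometry $\tilde V_2$ does not depend on $\psi$. By induction, $J$ blocks reach every point within distance $J\varrho$ of $\tilde V_2^J\psi$. For $J=\lceil\pi/\varrho\rceil$, the whole sphere is reached at the single time $JT_0\le C/\nu$. The global phase removed in the normalisation is therefore immaterial. Equations \eqref{EQ_param} and \eqref{EQ_choice} now give the upper bound in \eqref{EQ_main}.
\end{IEEEproof}

\section{Conclusion}

For drift spectra of width $O(\sqrt{v_d})$, a Haar-random control eigenbasis, a Diophantine control spectrum and relative amplitudes $U\ge d^q$, the state-to-state control time is of order $\sqrt{d/(v_d\min(d,\ln U))}$ with high probability. For the spectra $k^a$, the exponent $3/2$ is therefore a threshold of the MST bound, while the threshold of the control time depends on the available field. It equals $1/2$ for polynomial amplitudes of large degree, and decreases to $0$ as the amplitude becomes exponential. With polynomial amplitudes, an arbitrary transfer takes a time comparable to the weight of one average MST edge. The $(\ln d)^{-1/2}$ decay identified in \cite{Critical} for $M_d$ at $a=3/2$ is then the true behaviour of the control time at $a=1/2$.

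The constants in our proof, including $q$, are large, and the controls switch many times. We have not determined whether the ratio in \eqref{EQ_main} has a limit, nor the smallest power of $d$ from which the law holds.

\begin{thebibliography}{99}

\bibitem{Deffner} S.~Deffner and S.~Campbell, ``Quantum speed limits: From Heisenberg's uncertainty principle to optimal quantum control,'' \emph{J. Phys. A}, vol.~50, 453001, 2017.

\bibitem{KBG} N.~Khaneja, R.~Brockett, and S.~J. Glaser, ``Time optimal control in spin systems,'' \emph{Phys. Rev. A}, vol.~63, 032308, 2001.

\bibitem{AC} A.~Agrachev and T.~Chambrion, ``An estimation of the controllability time for single-input systems on compact Lie groups,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~12, pp.~409--441, 2006.

\bibitem{LABR} J.~Lee, C.~Arenz, D.~Burgarth, and H.~Rabitz, ``An upper bound on the time required to implement unitary operations,'' arXiv:1905.11482, 2019.

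\bibitem{Flux} T.~Chambrion, ``Flux-based time bounds for harmonically degenerate quantum systems,'' arXiv:2610.26205, 2026.

\bibitem{Random} T.~Chambrion and C.~Mendico, ``Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth,'' arXiv:2611.12502, 2026.

\bibitem{Critical} T.~Chambrion and C.~Mendico, ``Minimal control time of large generic quantum systems at critical spectral growth: A minimum-spanning-tree analysis,'' arXiv:2611.14091, 2026.

\bibitem{Vecer} J.~Vecer, ``Frieze's $\zeta(3)$ and the Avram--Bertsimas constant under Haar conjugation,'' arXiv:2611.31583, 2026.

\bibitem{ARBR} C.~Arenz, B.~Russell, D.~Burgarth, and H.~Rabitz, ``The roles of drift and control field constraints upon quantum control speed limits,'' arXiv:1704.06289, 2017.

\bibitem{LM} S.~Lloyd and S.~Montangero, ``Information theoretical analysis of quantum optimal control,'' \emph{Phys. Rev. Lett.}, vol.~113, 010502, 2014.

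\bibitem{Poulin} D.~Poulin, A.~Qarry, R.~Somma, and F.~Verstraete, ``Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space,'' \emph{Phys. Rev. Lett.}, vol.~106, 170501, 2011.

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.

\bibitem{Meckes} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Campbell} E.~Campbell, ``Random compiler for fast Hamiltonian simulation,'' \emph{Phys. Rev. Lett.}, vol.~123, 070503, 2019.

\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R.~Kueng, and J.~A. Tropp, ``Concentration for random product formulas,'' \emph{PRX Quantum}, vol.~2, 040305, 2021.

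\bibitem{RV} M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol.~218, pp.~600--633, 2008.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~3491--3501, 2010.

\bibitem{LPRT} A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann, ``Smallest singular value of random matrices and geometry of random polytopes,'' \emph{Adv. Math.}, vol.~195, pp.~491--523, 2005.

\bibitem{Talagrand} M.~Talagrand, \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.

\bibitem{ASY} G.~Aubrun, S.~J. Szarek, and D.~Ye, ``Entanglement thresholds for random induced states,'' \emph{Comm. Pure Appl. Math.}, vol.~67, pp.~129--171, 2014.

\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

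\end{thebibliography}

\end{document}
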